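\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\row}[1]{\|#1\|_{2,\infty}}
\newcommand{\pinit}{p_{\mathrm{init}}}
\newcommand{\pLS}{p_{\mathrm{LS}}}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\alg}[1]{\textnormal{\textsc{#1}}}

\title{A Short Analysis of Alternating Minimization\\ for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt proved that a version of alternating least squares recovers the dominant
subspace of a noisy low-rank matrix from a number of entries that is quadratic
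in the condition number. His algorithm protects the incoherence of its iterates
by adding Gaussian noise, and the proof goes through a smoothed analysis of the
QR factorization. We give a short proof of the same theorem for the same
algorithm by showing that the noise is never added. In a suitable basis, one
step of the algorithm is described by a single matrix identity. Its Frobenius
norm gives convergence, and its row norms give incoherence with no loss in the
condition number. The rest of the proof consists of second moment estimates and
one application of the matrix Bernstein inequality. As a by-product, the sample
size needs only the third power of the inverse spectral gap in place of the
fifth.
\end{abstract}

\section{Introduction}

In matrix completion we see a random set of entries of a matrix~$A$ and look
for a good rank~$k$ approximation $XY^\top$ to all of~$A$. Alternating
minimization holds one factor fixed, fits the other to the observed entries by
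least squares, and repeats. Jain, Netrapalli and Sanghavi~\cite{JNS13} showed
that each such step is a perturbed step of the power method. The perturbation
is small as long as the fixed factor is \emph{incoherent}, meaning that none of
its rows is much longer than average.

The delicate part of the analysis is to show that incoherence persists. The
direct estimate loses a factor of the condition number when the iterate is
orthonormalized. To avoid this loss, Hardt~\cite{Har14} introduced a smoothed
orthonormalization, which perturbs the iterate by Gaussian noise of increasing
size until it passes a coherence test. We show that the loss comes from the
estimate alone. Ordinary orthonormalization passes the test, for a reason that
fits in a few lines.

\subsection{Our results}

We work in the setting of~\cite{Har14}. Let $A=M+N$ be a symmetric $n\times n$
matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$. Here
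$M=U\Lambda U^\top$ is the part belonging to the $k$ eigenvalues of largest
absolute value, and $N=(I-UU^\top)A$. The gap $\gamma=1-\sigma_{k+1}/\sigma_k$
is assumed to be positive. Write $\row{F}$ for the largest Euclidean norm of a
row of~$F$. The coherence of an orthonormal $X\in\R^{n\times k}$ is
$\mu(X)=(n/k)\row{X}^2$. Let $\mu_N$ satisfy
\begin{equation}\label{eq:noise}
\row{N}^2\le\frac{\mu_N}{n}\,\sigma_k^2
\qquad\text{and}\qquad
\max_{i,j}|N_{ij}|\le\frac{\mu_N}{n}\,\|A\|_F,
\end{equation}
and put $\mu^*=\max\{\mu(U),\mu_N,\log n\}$. A \emph{sample of rate~$p$} is a
set $\Omega\subseteq[n]\times[n]$ that contains each pair independently with
probability~$p$. For an accuracy $\eps\in(0,1]$ define
\[
K^2=\frac{\|M\|_F^2+\|N\|_F^2/\eps^2}{\sigma_k^2},\qquad
\pinit=\frac{k^2\mu^*\|A\|_F^2\log n}{\gamma^2\sigma_k^2\,n},\qquad
\pLS=\frac{k\mu^*K^2\log(n/\eps)\log^2n}{\gamma^5n}.
\]
Hardt's algorithm \alg{SAltLS} is recalled in Figure~\ref{fig:alg}. The
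statement we reprove is its main guarantee, together with the accompanying
bound on the reconstruction error.

\begin{theorem}[{\cite[Theorem 6.1 and Corollary 6.2]{Har14}}]\label{thm:hardt}
Let $\Omega$ be a sample of rate $p\ge C(\pinit+\pLS)$, where $C$ is a large
absolute constant. For suitable $\mu=\Theta(\gamma^{-2}k(\mu^*+\log n))$,
$L=\Theta(\gamma^{-1}\log(n/\eps))$ and $t=\Theta(\log n)$, with probability at
least $9/10$ the algorithm \alg{SAltLS} achieves
\[
\|(I-UU^\top)X_L\|\le\eps
\qquad\text{and}\qquad
\|M-X_{L-1}Y_L^\top\|_F\le\eps\|A\|_F .
\]
\end{theorem}

We obtain this as a special case of Theorem~\ref{thm:main}, which allows a
range of parameters and gives a little more. The subspace error is bounded in
Frobenius norm, and the smoothing step can be replaced by plain QR. With the
smallest parameters allowed, it suffices to have
\begin{equation}\label{eq:better}
p\ge C\Bigl(\pinit+\frac{k\mu^*K^2\log(2/\eps)\log n}{\gamma^3n}\Bigr).
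\end{equation}

\paragraph{Comparison with the original proof.}
Our proof has three lemmas and an induction on one number. The smoothed
analysis in~\cite[Section~5 and Appendix~B]{Har14} has no counterpart here, so
we need no least singular value bound for Gaussian perturbations, no net
argument and no analysis of the search for a noise level. A linear recurrence
replaces the admissible noise sequences and the division into epochs. The
matrix Chernoff bound and concentration of measure on the sphere also drop out.
Beyond textbook linear algebra and Markov's inequality, the only result we
quote is the matrix Bernstein inequality.

\section{Proof overview and techniques}

\paragraph{Incoherence from a change of basis.}
An update has the form $Y=AX+G$, followed by orthonormalization. The direct
estimate divides the row norms of~$Y$, which scale with~$\sigma_1$, by the
least singular value of~$Y$, which is about~$\sigma_k$. We instead describe the
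range of~$X$ by its unique basis $U+D$ with $U^\top D=0$. Since
$A(U+D)=U\Lambda+ND$, a step without error acts as
\[
D\longmapsto ND\Lambda^{-1}.
\]
The large eigenvalues now occur only through $\Lambda^{-1}$. The map contracts
by the factor $1-\gamma$, and its image has short rows because $N$ has short
rows. Lemma~\ref{lem:power} says that both properties survive the error~$G$.

\paragraph{One potential function.}
The starting point can be much more coherent than the later iterates, because
it is clipped at a level set by the input~$\mu$ and $\mu$ exceeds $k\mu(U)$.
It compensates by being very close to~$U$. We therefore track the
\emph{product} of the distance to~$U$ and the largest row norm.
Lemma~\ref{lem:ls} bounds $G$ in terms of this product by a variance
computation, and Lemma~\ref{lem:init} shows that the product is small at the
start. The first iteration then needs no separate treatment.

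\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Input:} The entries of $A$ on $\Omega$, the rank $k$, the accuracy
$\eps$, a coherence threshold $\mu$, and positive integers $L$ and~$t$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item (\alg{Split}) From $\Omega$ form independent samples: $\Omega_0$ of rate
$p/2$, and $\Omega_{\ell,m}$ of rate $p/(2Lt)$ for $\ell\in[L]$ and
$m\in[t]$. See Appendix~\ref{sec:split}.
\item (\alg{Initialize}) Let $\widehat A$ equal $(2/p)A$ on $\Omega_0$ and zero
elsewhere. Take its top $k$ left singular vectors and multiply them on the
right by a random orthogonal matrix, giving $W\in\R^{n\times k}$. Obtain $T$ by
clipping each entry of $W$ to $[-\tau,\tau]$, where
$\tau=\sqrt{8\mu\log(n)/n}$. Set $X_0=\QR(T)$.
\item For $\ell=1,\dots,L$:
\begin{enumerate}
\item (\alg{MedianLS}) For each $m\in[t]$ find a $Y$ that minimizes
$\sum_{(i,j)\in\Omega_{\ell,m}}(A-X_{\ell-1}Y^\top)_{ij}^2$. Let $Y_\ell$ be
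the entrywise median of these $t$ matrices.
\item (\alg{SmoothQR}) Set $X_\ell=\QR(Y_\ell)$ and $\sigma=\eps\|Y_\ell\|/n$.
While $\mu(X_\ell)>\mu$ and $\sigma\le\|Y_\ell\|$, draw $\Gamma$ with
independent $\mathrm N(0,\sigma^2/n)$ entries, reset
$X_\ell=\QR(Y_\ell+\Gamma)$, and double~$\sigma$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $(X_{L-1},Y_L)$.
\end{minipage}}
\caption{The algorithm \alg{SAltLS} of~\cite{Har14}, with its subroutines
written out.}
\label{fig:alg}
\end{figure}

\subsection{Further discussion of related work}

Several ingredients come from~\cite{Har14} and are proved again here: the use
of a tangent to measure distance, the second moment bound for the least squares
residual, the counting argument for the median, and the view of clipping as a
projection. The spectral norm of our identity~\eqref{eq:key} is essentially
what \cite[Lemma~3.3]{Har14} estimates. Our additions are the observation that
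the rows of this identity settle the question of incoherence, and the product
potential.

Bases of the form $U+D$ are classical in perturbation theory~\cite{Ste73}.
Row-wise bounds have been studied for invariant subspaces by Damle and
Sun~\cite{DS19} and for subspace iteration by Charisopoulos, Benson and
Damle~\cite{CBD20}. The perturbation step in Lemma~\ref{lem:init} is Wedin's
argument~\cite{Wed72}. Ma, Wang, Chi and Chen~\cite{MWCC20} showed that
gradient descent keeps its iterates incoherent without regularization.

Hardt and Wootters~\cite{HW14} build on the smoothed analysis of~\cite{Har14}.
The analyses of unsmoothed alternating minimization that we know pay at least
the fourth power of the condition number~\cite{JNS13,GSYZ23,AV24}. For
instance, Abbasi and Vaswani~\cite{AV24}, who also measure distance in
Frobenius norm, use $O((\sigma_1/\sigma_k)^4\mu(U)k^2n\log n\log(1/\eps))$
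samples. Other nonconvex algorithms now need far fewer samples than
Theorem~\ref{thm:hardt} when $N=0$. See Cai, Lu and You~\cite{CLY26}, and also
the preprint~\cite{OS27}, which bounds the coherence of its iterates by a
constant multiple of the true coherence. We use none of these results.

\subsection{Preliminaries and notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\QR(Y)$ for the
orthonormal factor of~$Y$. Logarithms are natural. The rows of $A$ and $X$,
viewed as column vectors, are $a_i$ and~$x_i$. Put $\Pi=I-UU^\top$.

The problem is invariant under scaling, so in all proofs we take $\sigma_k=1$.
Then
\[
\|\Lambda^{-1}\|=1,\qquad \|N\|=1-\gamma,\qquad
\sqrt k\le\|A\|_F\le K,\qquad \|N\|_F\le\eps K.
\]
We assume throughout that $n\ge3$ and $\mu\ge25k\mu^*$, and we set
\[
r_0=\sqrt{k\mu^*/n},\qquad r=\sqrt{\mu/(25n)},\qquad\text{so that } r_0\le r.
\]
From $A=U\Lambda U^\top+N$ and~\eqref{eq:noise} we get
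\begin{equation}\label{eq:size}
\row U\le r_0,\qquad \row N\le r_0,\qquad \|a_i\|\le2r_0\|A\|_F,\qquad
|A_{ij}|\le2r_0^2\|A\|_F.
\end{equation}
Finally, let $\xi_j$ be independent Bernoulli variables of mean~$q$, and let
$F_j$ be fixed vectors or matrices. Since variances add,
\begin{equation}\label{eq:var}
\E\,\Bigl\|\sum_j(\xi_j/q-1)F_j\Bigr\|_F^2\le\frac1q\sum_j\|F_j\|_F^2 .
\end{equation}

\section{Convergence and incoherence of subspace iteration}

\begin{definition}[Offset]
If $Y\in\R^{n\times k}$ and $U^\top Y$ is invertible, the \emph{offset} of $Y$
is
\[
D(Y)=\Pi Y(U^\top Y)^{-1}=Y(U^\top Y)^{-1}-U,
\]
and $d(Y)=\|D(Y)\|_F$. Otherwise we set $d(Y)=\infty$.
\end{definition}

The offset depends only on the range of~$Y$. If $X$ is orthonormal with
offset~$D$, then $X=(U+D)U^\top X$ and $\|U^\top X\|\le1$. Therefore
\begin{gather}
\row X\le r+\row D,\qquad
\|(U^\top X)^{-1}\|=\|U+D\|\le1+d(X),\label{eq:offset}\\
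\|(I-XX^\top)U\|_F=\|\Pi X\|_F\le d(X).\label{eq:sine}
\end{gather}
The equality in~\eqref{eq:sine} holds for every orthonormal~$X$, as both sides
have square $k-\|U^\top X\|_F^2$.

\begin{lemma}[One step]\label{lem:power}
Let $X$ be orthonormal with $d(X)\le1$. Let $Y=AX+G$, where $\|G\|_F\le1/4$ and
$\row G\le r/4$. Then $Y$ has rank~$k$, and $X'=\QR(Y)$ satisfies
\[
d(X')\le(1-\gamma)\,d(X)+8\|G\|_F
\qquad\text{and}\qquad
\row{X'}\le5r.
\]
\end{lemma}

\begin{proof}
Put $D=D(X)$, $H=G(U^\top X)^{-1}$ and $h=\|H\|_F$. By~\eqref{eq:offset} we
have $h\le2\|G\|_F\le1/2$ and $\row H\le r/2$. The matrix $Y$ has the same
range as
\[
Y(U^\top X)^{-1}=A(U+D)+H=U\Lambda+ND+H.
\]
Multiplying this on the left by $U^\top$ gives $\Lambda+U^\top H$, whose least
singular value is at least $1-h\ge1/2$. So $Y$ has rank~$k$, and
\begin{equation}\label{eq:key}
D(X')=(ND+\Pi H)\,(\Lambda+U^\top H)^{-1}.
\end{equation}
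Taking Frobenius norms in~\eqref{eq:key}, and using $d(X)\le1$ and $h\le1/2$,
we get
\[
d(X')\le\frac{(1-\gamma)d(X)+h}{1-h}\le(1-\gamma)d(X)+4h.
\]
Taking row norms in~\eqref{eq:key}, with $\Pi H=H-UU^\top H$, we get
\[
\row{D(X')}\le2\bigl(\row N\,d(X)+\row H+\row U\,h\bigr)\le4r.
\]
Hence $\row{X'}\le5r$ by~\eqref{eq:offset}.
\end{proof}

\section{The least squares update}

\begin{definition}[Potential]
For an orthonormal $X\in\R^{n\times k}$ let
\[
\rho(X)=\max\{5r,\row X\}
\qquad\text{and}\qquad
\Phi(X)=d(X)\rho(X)/r.
\]
\end{definition}

Thus $\Phi(X)\ge5d(X)$, with equality for the matrix $X'$ produced by
Lemma~\ref{lem:power}.

\begin{lemma}[Median least squares]\label{lem:ls}
There is an absolute constant $C_1$ for which the following holds. Fix an
orthonormal $X$ with $\Phi(X)\le1$, and let $0<\delta\le1$. Apply
\alg{MedianLS} to $X$ with $t\ge\log n$ independent samples of rate
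$q\ge C_1r^2K^2/\delta^2$. With probability at least $1-n^{-2}$ the result is
$AX+G$, where
\[
\|G\|_F\le\delta\,(\Phi(X)+\eps)
\qquad\text{and}\qquad
\row G\le\delta r.
\]
\end{lemma}

\begin{proof}
Write $d,\rho,\Phi$ for the values at~$X$, so that $d\rho=r\Phi\le r$. Let
\[
Z=A(I-XX^\top),\qquad v_i^2=\sum_jZ_{ij}^2\|x_j\|^2 .
\]
We first estimate the numbers $v_i\ge0$ and then show that they control the
rows of~$G$.

\emph{Variances.} We have $\|x_j\|\le r+\|e_j^\top\Pi X\|$. By~\eqref{eq:sine}
and the triangle inequality, every $w\in\R^n$ satisfies
\begin{equation}\label{eq:weights}
\Bigl(\sum_jw_j^2\|x_j\|^2\Bigr)^{1/2}\le r\|w\|+d\,\|w\|_\infty .
\end{equation}
Since $Ze_j=a_j-AXx_j$, the bounds \eqref{eq:size} and~\eqref{eq:sine} give
\begin{align*}
\|e_i^\top Z\|&\le\|a_i\|\le2rK,
& |Z_{ij}|&\le2r^2K+2rK\rho\le3rK\rho,\\
\|Z\|_F&\le\sigma_1d+\|N\|_F\le K(d+\eps),
& \|Ze_j\|&\le2rK+K\rho\le\tfrac75K\rho.
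\end{align*}
Apply~\eqref{eq:weights} with $w_j=\|x_j\|$, with $w_j=Z_{ij}$, and with
$w_j=\|Ze_j\|$. The results are
\begin{align}
\Bigl(\sum_j\|x_j\|^4\Bigr)^{1/2}&\le r\sqrt k+d\rho\le2rK,\label{eq:v1}\\
v_i&\le2r^2K+3rKd\rho\le5r^2K,\label{eq:v2}\\
\Bigl(\sum_iv_i^2\Bigr)^{1/2}&\le rK(d+\eps)+\tfrac75Kd\rho
\le2rK(\Phi+\eps).\label{eq:v3}
\end{align}

\emph{One regression.} Fix $i$ and one of the $t$ samples, and let $\xi_j$
indicate that it contains $(j,i)$. Write row $i$ of the least squares solution
as $X^\top a_i+g$. As $A$ is symmetric, the error $g$ minimizes
$\sum_j\xi_j(Z_{ij}-x_j^\top g)^2$. It therefore solves $Bg=b$, where
\[
B=\sum_j\frac{\xi_j}{q}\,x_jx_j^\top,\qquad
b=\sum_j\frac{\xi_j}{q}\,Z_{ij}x_j .
\]
Here $\E B=I$, and $\E b=0$ because $ZX=0$. By \eqref{eq:var}
and~\eqref{eq:v1},
\[
\E\|B-I\|_F^2\le\frac{4r^2K^2}{q}\le\frac4{C_1},\qquad
\E\|b\|^2\le\frac{v_i^2}{q}\le\frac1{C_1}\Bigl(\frac{\delta v_i}{rK}\Bigr)^2.
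\]
Call the sample \emph{good} if $\|B-I\|\le1/2$ and
$\|b\|\le\delta v_i/(20rK)$. A good sample has $\|g\|\le\delta v_i/(10rK)$. For
large~$C_1$, Markov's inequality shows that a sample is good with probability
at least $1-2^{-24}$.

\emph{The median.} By a union bound over subsets of~$[t]$, at least $3t/4$
samples are good, except with probability
$2^t(2^{-24})^{t/4}=2^{-5t}\le n^{-3}$. Suppose this is so. Row $i$ of $G$ is
the coordinatewise median of the $t$ errors. In each coordinate, at least $t/2$
of the errors are as large in absolute value as the median, and at least $t/4$
of those come from good samples. Summing squares over the coordinates gives
\[
\frac t4\,\|e_i^\top G\|^2\le\sum_{\text{good}}\|g\|^2
\le t\Bigl(\frac{\delta v_i}{10rK}\Bigr)^2,
\qquad\text{so}\qquad
\|e_i^\top G\|\le\frac{\delta v_i}{5rK}.
\]
This holds for all $i$ at once with probability at least $1-n^{-2}$. The two
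claims now follow from \eqref{eq:v3} and~\eqref{eq:v2}.
\end{proof}

\section{Convergence of alternating minimization}

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let
$0<\eps\le1$, $\mu\ge25k\mu^*$, $t\ge\log n$ and
$L\ge1+2\gamma^{-1}\log(1/\eps)$. Run \alg{SAltLS} on a sample of rate
\begin{equation}\label{eq:rate}
p\ge C\Bigl(\pinit+\frac{\mu K^2Lt}{\gamma^2n}\Bigr).
\end{equation}
With probability at least $9/10$, no call to \alg{SmoothQR} adds noise, and
\[
\|(I-UU^\top)X_\ell\|_F\le\eps\quad\text{for }\ell\in\{L-1,L\},
\qquad
\|M-X_{L-1}Y_L^\top\|_F\le\eps\sigma_1 .
\]
\end{theorem}

To deduce Theorem~\ref{thm:hardt}, take $\mu=25\gamma^{-2}k(\mu^*+\log n)$,
$L=\lceil3\gamma^{-1}\log(n/\eps)\rceil$, and any $t=O(\log n)$ with
$t\ge\log n$. Since $\mu^*\ge\log n$, the second term in~\eqref{eq:rate} is
then $O(\pLS/\log n)$. The smallest permitted values of $\mu$, $L$ and~$t$
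give~\eqref{eq:better}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $p\le1$, condition~\eqref{eq:rate} forces $n\ge CL$. Write
$\Phi_\ell=\Phi(X_\ell)$ and $Y_\ell=AX_{\ell-1}+G_\ell$. By
Lemma~\ref{lem:init} below, $\Phi_0\le1$ with probability at least $19/20$.

Condition on the run before step~$\ell$, and suppose that $\Phi_{\ell-1}\le1$.
The samples of step $\ell$ are independent of this history. As $\mu/n=25r^2$,
their rate $p/(2Lt)$ suffices for Lemma~\ref{lem:ls} with $\delta=\gamma/80$
when $C$ is large. So, except with probability $n^{-2}$,
\[
\|G_\ell\|_F\le\frac{\gamma}{80}(\Phi_{\ell-1}+\eps)\le\frac14
\qquad\text{and}\qquad
\row{G_\ell}\le\frac r4.
\]
By Lemma~\ref{lem:power}, the rows of $\QR(Y_\ell)$ have norm at most~$5r$, so
its coherence is at most $25r^2n/k=\mu/k$. Hence \alg{SmoothQR} returns this
matrix without adding noise. The same lemma gives
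\[
\Phi_\ell=5d(X_\ell)\le(1-\gamma)\Phi_{\ell-1}+40\|G_\ell\|_F
\le\Bigl(1-\frac\gamma2\Bigr)\Phi_{\ell-1}+\frac\gamma2\,\eps .
\]
In particular $\Phi_\ell\le1$, and the induction continues. The total failure
probability is at most $1/20+L/n^2\le1/10$.

The recurrence yields $\Phi_\ell\le\eps+e^{-\gamma\ell/2}$. For $\ell\ge L-1$
this is at most~$2\eps$, so $\|\Pi X_\ell\|_F\le2\eps/5$ by~\eqref{eq:sine}.
It also follows that $\|G_L\|_F\le3\eps/80$. Finally, with $X=X_{L-1}$,
\[
M-XY_L^\top=(I-XX^\top)U\Lambda U^\top-X(\Pi X)^\top N-XG_L^\top .
\]
By~\eqref{eq:sine}, its Frobenius norm is at most
$(\sigma_1+1)\cdot2\eps/5+3\eps/80\le\eps\sigma_1$.
\end{proof}

\section{The starting point}

\begin{lemma}[Initialization]\label{lem:init}
If $\Omega_0$ has rate $q\ge C_2\,\pinit$ for a large absolute constant~$C_2$,
then $\Phi(X_0)\le1$ with probability at least $19/20$.
\end{lemma}

\begin{proof}
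\emph{Sampling error.} Put
$\theta=r_0^2\|A\|_F^2/q\le\gamma^2/(C_2k\log n)$. Let $\xi_{ij}$ indicate
that $(i,j)\in\Omega_0$, and consider
\[
E=\widehat A-A=\sum_{i,j}(\xi_{ij}/q-1)A_{ij}\,e_ie_j^\top .
\]
By~\eqref{eq:size}, each summand has norm at most
$\max_{i,j}|A_{ij}|/q\le2\theta$. The two variance matrices in
Theorem~\ref{thm:bernstein} are diagonal, with entries at most
$\max_i\|a_i\|^2/q\le4\theta$. Hence
\[
\Pr\{\|E\|\ge\gamma/2\}\le2n\exp\bigl(-\gamma^2/(40\theta)\bigr)\le1/100.
\]
By \eqref{eq:var} and $\row U\le r_0$, both $\|EU\|_F^2$ and
$\|E^\top U\|_F^2$ have mean at most~$\theta$. So with probability at least
$97/100$,
\[
\|E\|\le\gamma/2,\qquad \|EU\|_F\le10\sqrt\theta,\qquad
\|E^\top U\|_F\le10\sqrt\theta .
\]
The rest of the proof is deterministic and works for every choice of the
rotation in \alg{Initialize}.

\emph{Singular vectors.} Let $W'$ hold the top $k$ right singular vectors of
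$\widehat A$, and let $\widehat N$ be $\widehat A$ minus its rank~$k$
truncation. Since $M$ has rank~$k$, we have
$\|\widehat N\|\le\|\widehat A-M\|\le1-\gamma/2$. From
$U\Lambda=\widehat AU-EU$ and
$(I-WW^\top)\widehat A=\widehat N=\widehat N(I-W'W'^\top)$ we obtain
\[
(I-WW^\top)U\Lambda=\widehat N(I-W'W'^\top)U-(I-WW^\top)EU.
\]
Let $s=\|(I-WW^\top)U\|_F$ and $s'=\|(I-W'W'^\top)U\|_F$. As
$\|\Lambda^{-1}\|=1$, this identity gives $s\le(1-\gamma/2)s'+10\sqrt\theta$.
The same argument for $\widehat A^\top$ gives
$s'\le(1-\gamma/2)s+10\sqrt\theta$. Adding the two, we find for large $C_2$
that
\[
\|\Pi W\|_F=s\le\frac{40\sqrt\theta}{\gamma}\le\frac1{60\sqrt{k\log n}}.
\]

\emph{Clipping.} The clipping level is $\tau=r\sqrt{200\log n}$. Every entry of
$UU^\top W$ has absolute value at most $r\le\tau$, so clipping moves no entry
of $W$ away from the corresponding entry of $UU^\top W$. Thus
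\[
T=UU^\top W+F\qquad\text{with}\qquad\|F\|_F\le\|\Pi W\|_F=s.
\]
Since $UU^\top W=W-\Pi W$ has least singular value at least $1-s$, we get
\[
\sigma_{\min}(T)\ge\sigma_{\min}(U^\top T)\ge1-2s\ge1/2.
\]
Consequently $d(X_0)=\|\Pi F(U^\top T)^{-1}\|_F\le2s$. Also $X_0=TR^{-1}$ with
$\|R^{-1}\|\le2$, and $\row T\le\tau\sqrt k$, so
$\rho(X_0)\le30r\sqrt{k\log n}$. Multiplying the two bounds gives
$\Phi(X_0)\le60s\sqrt{k\log n}\le1$.
\end{proof}

\begin{thebibliography}{MWCC20}\small

\bibitem[AV24]{AV24}
A.~A. Abbasi and N.~Vaswani.
Efficient federated low rank matrix completion.
arXiv:2405.06569.

\bibitem[CBD20]{CBD20}
V.~Charisopoulos, A.~R. Benson, and A.~Damle.
Entrywise convergence of iterative methods for eigenproblems.
In \emph{Advances in Neural Information Processing Systems 33}, pages
5644--5655, 2020.

\bibitem[CLY26]{CLY26}
J.-F. Cai, X.~Lu, and J.~You.
Near-optimal nonconvex matrix completion.
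arXiv:2609.17048.

\bibitem[DS19]{DS19}
A.~Damle and Y.~Sun.
Uniform bounds for invariant subspace perturbations.
arXiv:1905.07865.

\bibitem[GSYZ23]{GSYZ23}
Y.~Gu, Z.~Song, J.~Yin, and L.~Zhang.
Low rank matrix completion via robust alternating minimization in nearly linear
time. arXiv:2302.11068.

\bibitem[Har14]{Har14}
M.~Hardt.
Understanding alternating minimization for matrix completion.
In \emph{Proc.\ FOCS}, 2014. Numbering refers to the revised version of
arXiv:1312.0925.

\bibitem[HW14]{HW14}
M.~Hardt and M.~Wootters.
Fast matrix completion without the condition number.
In \emph{Proc.\ COLT}, 2014. arXiv:1407.4070.

\bibitem[JNS13]{JNS13}
P.~Jain, P.~Netrapalli, and S.~Sanghavi.
Low-rank matrix completion using alternating minimization.
In \emph{Proc.\ STOC}, 2013. arXiv:1212.0467.

\bibitem[MWCC20]{MWCC20}
C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen.
Implicit regularization in nonconvex statistical estimation: Gradient descent
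converges linearly for phase retrieval, matrix completion, and blind
deconvolution. \emph{Found.\ Comput.\ Math.}, 20:451--632, 2020.

\bibitem[Opt27]{OS27}
Optimal sampling and nonconvex recovery for matrix completion.
Preprint, arXiv:2612.47139.

\bibitem[Ste73]{Ste73}
G.~W. Stewart.
Error and perturbation bounds for subspaces associated with certain eigenvalue
problems. \emph{SIAM Review}, 15:727--764, 1973.

\bibitem[Tro12]{Tro12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found.\ Comput.\ Math.}, 12:389--434, 2012.

\bibitem[Wed72]{Wed72}
P.-\AA. Wedin.
Perturbation bounds in connection with singular value decomposition.
\emph{BIT}, 12:99--111, 1972.

\end{thebibliography}

\appendix

\section{A large deviation bound}

\begin{theorem}[{Matrix Bernstein, \cite[Theorem 1.6]{Tro12}}]
\label{thm:bernstein}
Let $S_1,\dots,S_m$ be independent random $n\times n$ matrices with $\E S_j=0$
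and $\|S_j\|\le\alpha$ almost surely. Suppose that $\sum_j\E S_jS_j^\top$ and
$\sum_j\E S_j^\top S_j$ both have spectral norm at most~$\nu$. Then for every
$u>0$,
\[
\Pr\Bigl\{\Bigl\|\sum_jS_j\Bigr\|\ge u\Bigr\}
\le2n\exp\Bigl(-\frac{u^2/2}{\nu+\alpha u/3}\Bigr).
\]
\end{theorem}

\section{Splitting the sample}\label{sec:split}

For completeness we describe the standard routine \alg{Split}, as
in~\cite[Appendix~C]{Har14}. It turns a sample of rate $p$ into $m$ independent
samples of rate~$p/m$. Let $p'=1-(1-p/m)^m$, which is at most~$p$. Keep each
observed pair independently with probability~$p'/p$. For each kept pair, draw
$m$ independent Bernoulli bits of mean $p/m$, conditioned on not all being
zero, and put the pair into the samples whose bit is one. Every pair in
$[n]\times[n]$ is kept with overall probability~$p'$, which is exactly the
probability that $m$ unconditioned bits are not all zero. So all the membership
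bits are independent with mean~$p/m$. Using this routine with $m=2$, then
$m=L$, then $m=t$ produces the samples in Figure~\ref{fig:alg}.

\end{document}
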